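# From Known to Unknown Task Relatedness: A Cube-Root Law for the Per-Task Budget of Smooth Strongly Convex Multitasking

Claude

*Autonomous unpublished manuscript*

***Abstract*—A multi-task optimizer should gain from related tasks without being told which tasks are related. We determine the cost of this, up to logarithmic factors, for smooth strongly convex tasks with condition number $\kappa$ and optima in the unit ball. Each of $T$ tasks may be queried $N$ times. Every task whose optimum is shared by $m$ tasks, to within $\varepsilon/(2048\kappa^3)$, must be solved to accuracy $\varepsilon<1/8$. With $\alpha=1-m/T$ and dimension at least $\kappa^2$, the least sufficient budget is**
$$N^*=\tilde\Theta\Big(1+\sqrt{\kappa/m}+(\alpha^2\kappa)^{1/3}\Big).$$
**The last term is absent when the related tasks are known. Thus, with polynomially many tasks, any fixed fraction of unidentified unrelated tasks limits the worst-case speedup over optimal single task optimization to about $\kappa^{1/6}$. Below this limit, ignorance of relatedness costs only logarithmic factors, even when the related tasks are a small minority. The lower bound covers randomized algorithms. The upper bound is attained by a deterministic algorithm whose computation between queries is exponential in $T$. The same law governs the number of generations of gradient-free methods that sample locally.**

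***Index Terms*—Multi-Task Optimization, Negative Transfer, Oracle Complexity, Gradient-Free Optimization**

## I. Introduction

Optimization problems often arrive in collections, and some members of a collection have nearly the same solution. Evolutionary multitasking exploits this by passing information between the tasks [1]. The user rarely knows which tasks are related, and information from an unrelated task can mislead the search. Practical methods therefore estimate relatedness during the run [2], using the budget that must also solve the tasks.

In [3], Bai, Lin, Gupta and Ong propose multi-task gradient descent (MTGD) and its gradient-free counterpart, multi-task evolution strategies (MTES). For smooth strongly convex tasks, they compare an error bound for MTGD with one for gradient descent. The comparison depends on the largest distance between two optima, so a single unrelated task affects it. Their experiments, run with a fixed budget per task, show both clear gains and negative transfer. Other theoretical studies of evolutionary transfer treat particular algorithms on discrete problems [4], [5]. This leaves a basic question: how much can *any* algorithm save per task when it has to discover the related tasks by itself?

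The neighboring cases are well understood. One task needs order $\sqrt\kappa$ gradients, up to a logarithm [6], and even the exact deterministic complexity is known [7]. For $m$ tasks known to share an optimum, accelerated finite-sum methods use $\tilde O(1+\sqrt{\kappa/m})$ gradients per task [8]. Lower bounds for general finite sums appear in [9], and for distributed problems with a common minimizer in [10]. Robust aggregation tolerates corrupted participants, but the tolerated fraction shrinks as the honest gradients become dissimilar [11], [12]. The price of unknown relatedness has also been studied for statistical error [13], [14]. To our knowledge, its price in optimization queries has not been determined.

Our contributions are as follows. All concern smooth strongly convex tasks whose related optima coincide up to the tolerance above.

1) We give an algorithm that solves every task in a hidden group of size $m$ with $\tilde O(1+\sqrt{\kappa/m}+(\alpha^2\kappa)^{1/3})$ queries per task (Theorem 1). It needs no similarity between gradients or Hessians, no separation between groups, and no majority.
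2) We prove that every randomized algorithm needs $\tilde\Omega((\alpha^2\kappa)^{1/3})$ queries per task (Theorem 2). For example, let $T=\kappa$ and let 99% of the tasks have exactly the same optimum. Polylogarithmically many queries per task suffice if the other 1% are marked, whereas $\tilde\Theta(\kappa^{1/3})$ are needed if they are not.
3) Together with a standard chain argument (Theorem 3), these results determine the optimal budget for all $1\le m\le T$, up to logarithms. The answer is the same for gradient queries and for locally sampled gradient-free generations (Corollary 1).

The exponent has a short explanation. From about $k$ queries, one task can supply $k$ cuts at freely chosen points, each with angular margin $\sqrt{k/\kappa}$. A cut at the median of a set of candidate optima rules out a fraction of them proportional to its margin. The task therefore rules out a fraction of order $k^{3/2}/\sqrt\kappa$. This must exceed $\alpha$ for the related tasks to outweigh the unrelated ones.

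Several ingredients come from earlier work. Weighting hypotheses about which answers are false is the method of searching with lies [15] and of agnostic online learning [16]. Queries at a weighted median appear in noisy graph search [17]. Enclosing balls are combined with line search in geometric descent [18]. Smoothed maxima of affine functions are the usual source of hard instances [6], [19].

Section II fixes the model. Section III presents and analyzes the algorithm, and Section IV proves the lower bounds. Section V treats gradient-free methods and states the resulting law. Section VI concludes.

## II. Preliminary

### A. Tasks and Budgets

Let $\kappa\ge2$ and let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^d$. A *task* is a 1-strongly convex function $f:\mathbb R^d\to\mathbb R$ with $\kappa$-Lipschitz gradient and minimizer in $\mathbb B$. Other strong convexity constants and initial radii reduce to these by scaling. An instance consists of tasks $f_1,\dots,f_T$ with minimizers $\theta_1^*,\dots,\theta_T^*$.

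In one *generation*, an algorithm chooses a task, a center $y$, and at most $P$ points within distance $1/\kappa$ of $y$. It receives the value and gradient of the task at those points. For $P=1$ this is the usual first-order query. A *gradient-free* algorithm receives only the values. All choices, including the order of the tasks, may be adaptive and random. Computation is free.

Fix $\varepsilon\in(0,1/8)$ and an integer $1\le m\le T$, and put
$$\alpha=1-\frac mT,\qquad b=\frac{\varepsilon}{2048\kappa^3}.$$
Task $j$ is *related* to task $i$ if $\|\theta_j^*-\theta_i^*\|\le b$. Task $i$ is *supported* if at least $m$ tasks, itself included, are related to it.

An algorithm *succeeds with budget $N$* if, on every instance, it spends at most $N$ generations on each task, and its output for each supported task $i$ is within $\varepsilon$ of $\theta_i^*$ with probability at least $2/3$. It knows $\kappa,T,m,\varepsilon$, but not which tasks are related.

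### B. Smoothing of Convex Functions

Put $q=1/\kappa$. For a convex $H:\mathbb R^d\to\mathbb R$ and a nonempty closed convex set $\mathcal C$, define
$$f(y)=\min_{x\in\mathcal C}\Big\{\frac{H(x)+\|x\|^2/2}{1-q}+\frac\kappa2\|y-x\|^2\Big\}.\tag{1}$$
We use the standard properties of this Moreau envelope [20]. The function $f$ is 1-strongly convex with $\kappa$-Lipschitz gradient. Its minimizer is that of $H+\|\cdot\|^2/2$ over $\mathcal C$. The minimum in (1) is attained at the unique point $x$ with
$$x=\Pi_{\mathcal C}\big((1-q)y-qv\big)\quad\text{for some }v\in\partial H(x),\tag{2}$$
where $\Pi$ denotes projection, and $\nabla f(y)=\kappa(y-x)$. Two consequences follow.

**(E1)** If $\theta\in\mathcal C$ and $-\theta\in\partial H(\theta)$, then $\theta$ minimizes $f$.

**(E2)** Let $x,v$ satisfy (2). If a convex function $H'$ has $H'(x)=H(x)$ and $v\in\partial H'(x)$, then the envelopes of $H$ and $H'$ have the same value and gradient at $y$.

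## III. Gradient-Based Multi-Task Iteration

The algorithm maintains many balls, each recording a hypothesis about which earlier tasks to trust. We first show how one cut shrinks these balls, then how one task produces many cuts, and finally how the tasks are combined.

### A. Notations

A *family* $\mathcal F$ is a nonempty finite list of triples $(c_e,r_e,w_e)$. Each is a closed ball with center $c_e\in\mathbb B$, radius $r_e>0$ and weight $w_e>0$. For an exponent $p>0$, set
$$\operatorname{Vol}(\mathcal F)=\sum_e w_er_e^p,\qquad D_e(y)=\sqrt{r_e^2+\|c_e-y\|^2}.$$
Write $\mathbb E_e$ for the average with probabilities $w_er_e^p/\operatorname{Vol}(\mathcal F)$. The *median* $z$ of $\mathcal F$ minimizes $\mathbb E_eD_e(z)$. Hence
$$\mathbb E_e\nu_e=0,\qquad \nu_e=\frac{c_e-z}{D_e(z)},\tag{3}$$
and in particular $z\in\mathbb B$. The family $w\mathcal F$ is $\mathcal F$ with all weights multiplied by $w$.

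### B. Shrinking a Family with One Cut

Fix $\lambda\in(0,1]$ and let $z$ be the median of $\mathcal F$. For a unit vector $u$ and a point $y$, put
$$V_e=\frac\lambda2D_e(y)-\langle u,c_e-z\rangle,\qquad v_e=\min\Big\{1,\frac{\max\{V_e,0\}}{r_e}\Big\},\qquad n_e=u+\lambda\frac{y-c_e}{D_e(y)}.$$
The *cut* $(u,y)$ keeps the weights and replaces each ball by
$$c_e'=\Pi_{\mathbb B}\big(c_e+\tfrac14v_er_en_e\big),\qquad r_e'=r_e\sqrt{1-v_e^2/4}.$$

**Lemma 1.** *(a) Every cut multiplies the volume by at most $1-\gamma$, where*
$$\gamma=\frac\lambda{80}\min\Big\{1,\frac{p\lambda}{320}\Big\}.$$
*(b) Suppose $\theta\in\mathbb B$ lies in ball $e$ and*
$$\langle u,\theta-z\rangle\ge\lambda\|\theta-y\|.\tag{4}$$
*Then $\theta$ lies in the new ball $e$, and $r_e'\ge\min\{r_e,\lambda\|\theta-y\|/5\}$.*

*Proof.* (a) Let $a_e=D_e(y)/D_e(z)$, and let $\pi$ be the probability that $a_e\le1/2$. Consider $X=(c_e-z,r_e)$ and $Y=(y-z,0)$ in $\mathbb R^{d+1}$. If $a_e\le1/2$, then $\|X-Y\|\le\|X\|/2$. So $Y\ne0$ and the angle between $X$ and $Y$ is at most $30^\circ$, which gives
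$$\Big\langle\nu_e,\frac{y-z}{\|y-z\|}\Big\rangle\ge\frac{\sqrt3}2.$$
Since every $\|\nu_e\|\le1$, (3) implies $\frac{\sqrt3}2\pi\le1-\pi$. Thus $\pi\le3/5$ and $\mathbb E_e\min\{a_e,1\}\ge1/5$.

Put $\tilde v_e=\frac\lambda2\min\{a_e,1\}-\langle u,\nu_e\rangle$. Then $\tilde v_e\le2$ and $\tilde v_e\le V_e/D_e(z)$. As $r_e\le D_e(z)$, it follows that $v_e\ge\tilde v_e/2$. By (3), $\mathbb E_ev_e\ge\lambda/20$, and so
$$\mathbb E_e\big[v_e\mathbf 1\{v_e\ge\lambda/40\}\big]\ge\lambda/40.$$
For $\lambda/40\le v\le1$,
$$1-(1-v^2/4)^{p/2}\ge\frac12\min\Big\{1,\frac{pv^2}8\Big\}\ge\frac v2\min\Big\{1,\frac{p\lambda}{320}\Big\}.$$
Averaging proves (a).

(b) Drop the index $e$, and write $D=D_e(y)$ and $x=\theta-c$. If $v=0$, nothing changes, so let $v>0$. Since $\|\theta-y\|\le2D$, (4) gives $\langle u,\theta-z\rangle\ge\frac\lambda{2D}\|\theta-y\|^2$. Expanding around $c$ yields
$$\langle n,x\rangle\ge V-\frac\lambda{2D}\big(r^2-\|x\|^2\big).$$
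Let $t=vr/4$. Using $\|n\|\le2$, $t\lambda/D\le1$ and $V\ge vr$, we obtain
$$\|x-tn\|^2\le\|x\|^2+\frac{t\lambda}D\big(r^2-\|x\|^2\big)-2tV+4t^2\le r^2\Big(1-\frac{v^2}4\Big).$$
Projection onto $\mathbb B$ does not increase the distance to $\theta$, so the new ball contains $\theta$.

Finally, $D\le\|\theta-y\|+2r$ and (4) give $0<V\le2r-\lambda\|\theta-y\|/2$. Hence $r'\ge\frac{\sqrt3}2r\ge\lambda\|\theta-y\|/5$. □

### C. Shrinking a Family with One Task

Algorithm 1 takes an accuracy $G\in(0,1]$ and a desired volume reduction $e^{-\Lambda}$, where $\Lambda>0$. Its parameters are
$$\lambda=\min\Big\{1,\max\Big\{\kappa^{-1/2},\Big(\frac\Lambda{p\kappa}\Big)^{1/4},\Big(\frac\Lambda\kappa\Big)^{1/3}\Big\}\Big\},\qquad k=\Big\lceil\max\Big\{64\kappa\lambda^2,\frac\Lambda\gamma\Big\}\Big\rceil,$$
$$\xi=\frac{G^2}{128\kappa},\qquad\zeta=\frac{\xi}{3\sqrt\kappa},\qquad\eta(G)=\frac G{32\kappa^{3/2}}.$$
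Substitution gives
$$k=O\Big(1+\sqrt{\kappa\Lambda/p}+(\kappa\Lambda^2)^{1/3}+\Lambda/p+\Lambda\Big).\tag{5}$$
For use in Section V, we allow inexact gradients: a query at $y$ may return any $g(y)$ with $\|g(y)-\nabla f(y)\|\le\zeta$.

The *line search* on a segment $[x,z]$ evaluates $\psi(t)=\langle g(x+t(z-x)),z-x\rangle$ at $t=0$, at $t=1$, and then by bisection. It returns $y=x+t(z-x)$ for the first $t$ that satisfies
$$\big(t=0\text{ or }\psi(t)\le2\xi\big)\quad\text{and}\quad\big(t=1\text{ or }\psi(t)\ge-2\xi\big).$$
A rejected $t$ becomes the left endpoint if $\psi(t)<0$, and the right endpoint otherwise.

---
**Algorithm 1** Shrink$(f,\mathcal F,p,\Lambda,G)$

1: Set $x=0$

2: **for** phase $j=0,1,2,\dots$ **do**

3: &emsp;Set $\mathcal F_j=\mathcal F$

4: &emsp;**repeat** $2k$ times

5: &emsp;&emsp;Let $z$ be the median of $\mathcal F_j$

6: &emsp;&emsp;Obtain $y$ by line search on $[x,z]$, and set $g=g(y)$

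7: &emsp;&emsp;**if** $\|g\|\le G/2$ **then return** the point $y$

8: &emsp;&emsp;Set $x=y-g/\kappa$

9: &emsp;&emsp;**if** $\|g\|\le2^{1-j}\kappa$ **then** apply the cut $(-g/\|g\|,y)$ to $\mathcal F_j$

10: &emsp;**if** $\mathcal F_j$ received fewer than $k$ cuts **then return** the family $\mathcal F_{j-1}$

---

The cuts of a phase are tentative when they are made. They are justified afterwards by the decrease of $f$ in the next phase.

**Lemma 2.** *Let $f$ be a task with minimizer $\theta_f$. Algorithm 1 uses $O(k\ln^2(\kappa/G))$ queries and returns one of the following.*

*(a) A point within $G$ of $\theta_f$.*

*(b) A family $\mathcal F'$ with the same indices and weights as $\mathcal F$, and with $\operatorname{Vol}(\mathcal F')\le e^{-\Lambda}\operatorname{Vol}(\mathcal F)$. If $\theta\in\mathbb B$ satisfies $\|\theta-\theta_f\|\le\eta(G)$ and lies in ball $e$ of $\mathcal F$, then it lies in ball $e$ of $\mathcal F'$, and $r_e'\ge\min\{r_e,\eta(G)\}$.*

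*Proof.* We first analyze one step, assuming inductively that $f(x)\le f(0)$. Then $\|x-\theta_f\|\le\sqrt\kappa$ and $\|z-x\|\le3\sqrt\kappa$. Let $\phi(t)=f(x+t(z-x))$. Its derivative is $9\kappa^2$-Lipschitz, and $|\psi-\phi'|\le\xi$.

The bisection interval always contains a zero of $\phi'$, so the line search stops after $O(\ln(\kappa/G))$ queries. From $\phi(t)\le\phi(0)+t\phi'(t)$ and the acceptance rule,
$$f(y)\le f(x)+3\xi,\qquad\langle\nabla f(y),z-y\rangle\ge-3\xi.\tag{6}$$

If $\|g\|\le G/2$, then $\|y-\theta_f\|\le\|\nabla f(y)\|\le G$, which is (a). Otherwise $\zeta\le\|g\|/192$ and $3\xi\le0.1\|g\|^2/\kappa$. Smoothness gives $f(y-g/\kappa)\le f(y)-0.49\|g\|^2/\kappa$. Therefore
$$f(y-g/\kappa)\le\min\Big\{f(y),\ f(x)-\frac{\|g\|^2}{4\kappa}\Big\},\qquad\|y-\theta_f\|\ge\frac G{4\kappa}.\tag{7}$$
This maintains the induction.

By (6), $f(y)-f(\theta_f)\le\kappa$, so $\|g\|\le\sqrt2\kappa+\zeta\le2\kappa$. Thus every completed step of phase 0 is a cut, and line 10 does not return when $j=0$. No cut is possible once $2^{1-j}\kappa\le G/2$. Hence there are $O(\ln(\kappa/G))$ phases, and the query bound follows.

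Now suppose $\mathcal F_{j-1}$ is returned. It received at least $k$ cuts, so Lemma 1(a) gives the volume bound. Phase $j$ had more than $k$ steps with gradient estimates of norm above $2^{1-j}\kappa$. Consider any cut of phase $j-1$, with data $y,z,g$, so that $\|g\|\le2^{2-j}\kappa$. By (7),
$$\Delta:=f(y)-f(\theta_f)\ge\frac{k(2^{1-j}\kappa)^2}{4\kappa}\ge\frac{k\|g\|^2}{16\kappa}\ge4\lambda^2\|g\|^2.$$
In particular $\Delta\ge G^2/\kappa=128\xi$. Strong convexity, (6) and $\|z-\theta_f\|\le2$ now give
$$\langle-g,\theta_f-z\rangle\ge\Delta+\tfrac12\|\theta_f-y\|^2-4\xi\ge\sqrt\Delta\,\|\theta_f-y\|\ge2\lambda\|g\|\,\|\theta_f-y\|.$$

Write $\eta=\eta(G)$ and $u=-g/\|g\|$. By (7), $\lambda\|\theta_f-y\|\ge8\eta$. For $\|\theta-\theta_f\|\le\eta$, we therefore have $\lambda\|\theta-y\|\ge7\eta$ and
$$\langle u,\theta-z\rangle\ge2\lambda\|\theta-y\|-3\eta\ge\lambda\|\theta-y\|.$$
Lemma 1(b) thus applies to every cut of phase $j-1$, which proves (b). □

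### D. Convergence Analysis

Put
$$\ell=\ln(1/b),\qquad G_0=\eta(\varepsilon)/2,\qquad\delta=64(\alpha+1/T)\ln(4T).$$
Note that $\eta(G_0)=b$ and $G_0+b\le\eta(\varepsilon)$. Algorithm 2 uses the parameters of TABLE I. The second row is for instances in which nearly all tasks are related.

TABLE I: Parameters of Algorithm 2

| Case | $p$ | $\Lambda$ | $w_{\rm old}$ | $w_{\rm new}$ |
|---|---|---|---|---|
| $\delta>1$ | $m/\ell$ | $\ln(8T)$ | $1$ | $8$ |
| $\delta\le1$ | $\delta T/(64\ell)$ | $\delta$ | $\delta/4$ | $1$ |

---
**Algorithm 2** Multi-Task Ball Shrinking

1: Set $\mathcal F=\{(0,1,1)\}$, and let $Y$ be an empty list

2: **for** $i=1,\dots,T$ **do**

3: &emsp;Call Shrink$(f_i,\mathcal F,p,\Lambda,G_0)$

4: &emsp;**if** it returns a point $y$ **then** append $\Pi_{\mathbb B}(y)$ to $Y$

5: &emsp;**if** it returns a family $\mathcal F'$ **then** replace $\mathcal F$ by the concatenation of $w_{\rm old}\mathcal F$ and $w_{\rm new}\mathcal F'$

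6: **if** $\delta>1$ **then** each task $i$ outputs the point returned by Shrink$(f_i,\{(y,\eta(\varepsilon),1):y\in Y\},p,\Lambda,\varepsilon)$

7: **else** all tasks output an entry of $Y$ that has more than $T/2$ entries of $Y$ within distance $2\eta(\varepsilon)$

---

If $Y$ is empty or the last step provides no point, the task outputs $0$.

**Theorem 1.** *In every dimension, Algorithm 2 deterministically outputs a point within $\varepsilon$ of $\theta_i^*$ for every supported task $i$. The number of gradient queries to each task is*
$$O\Big(\Big(1+\sqrt{\kappa/m}+(\alpha^2\kappa)^{1/3}\Big)\ln^4\frac{\kappa T}\varepsilon\Big).$$

*Proof.* Fix a supported task $i$ and follow one ball through lines 2–5, starting from $\mathbb B$. When a task related to $i$ returns a family, pass to the copy of the ball in $w_{\rm new}\mathcal F'$. When any other task returns a family, pass to the copy in $w_{\rm old}\mathcal F$. By Lemma 2, this ball always contains $\theta_i^*$ and has radius at least $b$. Also, every entry of $Y$ that comes from a related task is within $G_0+b\le\eta(\varepsilon)$ of $\theta_i^*$.

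*Case $\delta>1$.* Each task multiplies the volume by at most $1+1/T$, so the final volume is at most $e$. If all related tasks returned families, the followed ball alone would contribute at least $8^mb^p=(8/e)^m>e$. Hence some related task returns a point, and one of the balls in line 6 contains $\theta_i^*$.

Suppose the call of task $i$ in line 6 returned a family. That ball would keep a radius of at least $\eta(\varepsilon)$, while the total volume would be at most $T\eta(\varepsilon)^p/(8T)$. This is impossible, so the call returns a point within $\varepsilon$ of $\theta_i^*$.

*Case $\delta\le1$.* Let $U$ tasks return families. Each multiplies the volume by at most $e^{-\delta}+\delta/4\le e^{-\delta/4}$. The followed ball has weight at least $(\delta/4)^{\alpha T}$. Comparing its contribution with the total, and using $\delta\ge1/T$, gives
$$\frac{U\delta}4\le\alpha T\ln\frac4\delta+p\ell\le\frac{\delta T}{32}.$$
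So $U\le T/8$. Since $\alpha\le1/64$, more than $T/2$ related tasks contribute to $Y$, and any of their entries qualifies in line 7. Conversely, every qualifying entry is within $2\eta(\varepsilon)$ of one of these entries, because two majorities intersect. It is therefore within $3\eta(\varepsilon)\le\varepsilon$ of $\theta_i^*$.

*Cost.* Write $\mathcal L=\ln(\kappa T/\varepsilon)$ and $\Psi=1+\sqrt{\kappa/m}+(\alpha^2\kappa)^{1/3}$. Each task uses $O(k\mathcal L^2)$ queries. Since $(\kappa/T^2)^{1/3}\le1+\sqrt{\kappa/T}$,
$$(\kappa\delta^2)^{1/3}=O(\mathcal L^{2/3}\Psi).$$
In both cases, $\Lambda/p=O(\mathcal L^2/m)$, $\Lambda=O(\mathcal L)$ and $\Lambda=O(\mathcal L\delta)$. Thus (5) gives $k=O(\mathcal L^2\Psi)$. □

## IV. Limits on Faster Convergence

Both proofs in this section use a random instance. We show that, with probability at least $0.9$, the instance is valid, task 1 is supported, and its output has error at least $1/8$. For a successful algorithm, this event has probability at most $1/3$. It suffices to prove the bound for each fixed value of the algorithm's random seed.

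### A. The Cost of Unrelated Tasks

**Theorem 2.** *There is a universal constant $c>0$ with the following property. For $d\ge\kappa$, every randomized algorithm that succeeds with budget $N\ge1$ satisfies*
$$N\ge\frac{c\,(\alpha^2\kappa)^{1/3}}{\ln^{4/3}(\kappa TP)}.$$
*This holds even if success is required only for tasks whose optimum is exactly equal to that of $m$ tasks, themselves included.*

*Proof.* Assume $\alpha>0$. The common optimum will be a random sparse vector. Each task penalizes a few random coordinates, and it has the common optimum whenever these avoid the support. The answers will be independent of the support.

*Parameters.* Set
$$K=\lceil\ln(100NTP)\rceil,\qquad n=4NK,\qquad\beta=\frac\alpha{40n},\qquad h=\Big\lceil\frac{16K}\beta\Big\rceil,\qquad s=\beta h,$$
$$a=\frac1{\sqrt{8s}},\qquad A=\frac4{\beta a},\qquad\Gamma=4qA^2.$$
Then $16K\le s\le17K$ and $A\ge1$. We show that the algorithm fails whenever
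$$\kappa\ge2048\,ns/\beta^2,\quad\text{that is,}\quad n\Gamma\le1/4.\tag{8}$$
The right side of the first inequality is $O(N^3K^4/\alpha^2)$. We may assume $N\le\kappa$, so that $K=O(\ln(\kappa TP))$, and the theorem then follows. Note that (8) implies $h\le\kappa\le d$.

*The instance.* Put each $j\in\{1,\dots,h\}$ into a set $S$ independently with probability $\beta$, and let $\theta=a\mathbf 1_S$. Each task has its own grid of *cells* $(j,l)$, with $1\le j\le h$ and $1\le l\le n$. Each cell is *occupied* with probability $1/h$, independently of everything else.

Let $W$ be the set of probability vectors on $\{1,\dots,h\}$ with all entries at most $2/h$. Task $i$ is the envelope (1) with $\mathcal C=\mathbb R_+^d$, where $H_i$ is the maximum of the following affine functions:

- the constant $0$;
- the function $\langle\theta,\theta-x\rangle$;
- the *cell pieces* $Ax_j-l\Gamma$, for the occupied cells $(j,l)$ of task $i$;
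- the *averaging pieces* $\frac12-\frac A4\langle\omega,x\rangle$, for those $\omega\in W$ with $\langle\omega,\mathbf 1_S\rangle\ge\beta/2$.

Suppose $|S|\le2s$. Then $\|\theta\|^2\le1/4$, $H_i\ge0$ and $H_i(0)\le1/2$. The minimizer of $H_i+\|\cdot\|^2/2$ over $\mathcal C$ therefore lies in $\mathbb B$, so the instance is valid.

Call task $i$ *clean* if none of its occupied cells has $j\in S$. For a clean task, every piece is at most $0$ at $\theta$, and $\langle\theta,\theta-x\rangle$ equals $0$ there. By (E1), $\theta_i^*=\theta$. A given task fails to be clean with probability at most $n\beta=\alpha/40$. By Markov's inequality, with probability at least $0.95$, task 1 is clean and at least $m$ tasks are clean.

*A simulated run.* We next answer the algorithm without using $S$. When it starts a generation on task $i$ with center $y$, put $\bar y=\Pi_{\mathcal C}((1-q)y)$. Give cell $(j,l)$ the *score* $A\bar y_j-l\Gamma$. Open the $(K+2)h$ highest-scoring cells of task $i$ that are not yet open, breaking ties by a fixed rule.

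Answer with the envelope of $\tilde H$, the maximum of $0$, the pieces of the open occupied cells, and the averaging pieces for *all* $\omega\in W$.

For each sampled point, fix $x$ and $v$ satisfying (2) for $\tilde H$. The vector $v$ is a convex combination of gradients of active pieces. Since $W$ is convex, at most one averaging piece is needed in this combination. Call its $\omega$ *used*. Consider three events.

(i) In every generation, one of the first $Kh$ newly opened cells is occupied.

(ii) Every used $\omega$ satisfies $\langle\omega,\mathbf 1_S\rangle\ge\beta/2$.

(iii) $|S|\le2s$.

Cells that are not yet open are independent of the past, so (i) fails with probability at most $NTe^{-K}\le0.01$. The simulated run is independent of $S$. For fixed $\omega$, the variable $\frac h2\langle\omega,\mathbf 1_S\rangle$ is a sum of independent variables in $[0,1]$ with total mean $s/2$. By the Chernoff bound, (ii) fails with probability at most $NTPe^{-s/16}\le0.01$. Likewise, (iii) fails with probability at most $e^{-s/3}\le0.01$.

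*The simulated answers are the true answers.* Assume (i)–(iii), and fix a sampled point with its $x$ and $v$. The point is within $q$ of the center, and $\|v\|_\infty\le A$. So (2) gives $|x_j-\bar y_j|\le2qA$ for all $j$. The value of any cell piece at $x$ is thus within $\Gamma/2$ of its score.

Let $o$ be the occupied cell provided by (i). A closed interval of length $\Gamma$ contains the scores of at most $2h$ cells. At least $2h$ cells were opened after $o$, so every cell that is still closed scores more than $\Gamma$ below $o$. Its piece at $x$ is therefore at most $\tilde H(x)$.

We claim that $\tilde H(x)\ge1/4$. If at least $h/2$ of the indices $j\le h$ have $x_j\le1/A$, take $\omega$ uniform on them. Its averaging piece is at least $1/4$.

Otherwise, more than $h/2$ indices have $x_j>1/A$. Their cells number more than $nh/2\ge N(K+2)h$, and all have score at least $1-\Gamma/2-n\Gamma$. At most $(N-1)(K+2)h$ cells were open before this generation. Hence every newly opened cell, including $o$, has at least this score. By (8), the piece of $o$ at $x$ is at least $1-(n+1)\Gamma\ge1/2$. This proves the claim.

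Since $x\ge0$, it follows that $\langle\theta,\theta-x\rangle\le1/4\le\tilde H(x)$. So every piece of $H_i$ is at most $\tilde H(x)$ at $x$. By (ii), the active pieces that make up $v$ are pieces of $H_i$. Therefore $H_i(x)=\tilde H(x)$ and $v\in\partial H_i(x)$. By (E2) and induction over the generations, the true run equals the simulated run.

*The error.* The simulated output $\hat\theta$ for task 1 is independent of $S$. Let $\hat S=\{j\le h:\hat\theta_j\ge a/2\}$. Given $\hat\theta$, the indices belong to $S\triangle\hat S$ independently, each with probability at least $\beta$. Thus $|S\triangle\hat S|\ge s/2$, except with probability at most $e^{-s/8}\le0.01$. In that case
$$\|\hat\theta-\theta\|\ge\frac a2\sqrt{\frac s2}=\frac18.$$
The excluded events have total probability at most $0.09$. □

### B. The Cost of a Known Group

For completeness, we obtain the remaining term by adapting the standard chain argument [6], [9], [19].

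**Theorem 3.** *For $d\ge\kappa^2$, every randomized algorithm that succeeds with budget $N\ge1$ satisfies $N>\sqrt{\kappa/(48m)}$, even if it is told which tasks are related.*

*Proof.* Suppose $48mN^2\le\kappa$. Draw $M=2mN$ distinct coordinates uniformly at random, and let $S$ be their set. Label half of them $j(i,l)$, for $i\le m$ and $l\le N$. Put
$$a=M^{-1/2},\quad\theta=a\mathbf 1_S,\quad A=2/a,\quad\Gamma=3qA^2,\quad\mathcal C=\Big\{x\ge0:\sum_jx_j\le Ma\Big\}.$$
Then $(N+1)\Gamma\le1$. For $i\le m$, let task $i$ be the envelope (1) of
$$H_i(x)=\max\Big\{1-\langle\theta,x\rangle,\ \max_{l\le N}\big(2-Ax_{j(i,l)}-l\Gamma\big)\Big\}.$$
By (E1), its optimum is the unit vector $\theta$. The other tasks are $\|y\|^2/2$.

Simulate the $t$th generation of task $i\le m$ using only the pieces $l\le t$. For its center $y$, the point $\bar y=\Pi_{\mathcal C}((1-q)y)$ has at most $Ma/(qA)=\kappa/2$ coordinates above $qA$. Given the past, $j(i,t)$ is uniform on at least $d-M$ coordinates. So $\bar y_{j(i,t)}\le qA$, except with probability at most $\kappa/(2(d-M))$.

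When this holds, (2) gives $x_{j(i,t)}\le3qA$ at every sampled point. Piece $t$ is then at least $2-(t+1)\Gamma\ge1$, so it is at least every omitted piece. By (E2), the simulated answer is the true one.

A simulated output of norm above $2$ has error above $1$. Any other output has at most $16M$ coordinates that are at least $a/2$. These miss all $M/2$ unlabeled elements of $S$, except with probability at most $8M^2/(d-M)$. The error is then at least $\frac a2\sqrt{M/2}>1/8$.

Since $M\le\kappa/24$ and $d\ge\kappa^2$, the excluded events have total probability at most $(M\kappa/4+8M^2)/(d-M)<0.1$. □

## V. Gradient-Free Multitasking and the Optimal Budget

As in MTES [3], a population sampled near a point can replace the gradient there. Evaluate a task at $y$ and at $y+\sigma e_j$ for $j=1,\dots,d$, where $e_j$ are the coordinate vectors and $\sigma=2\zeta/(\kappa\sqrt d)\le1/\kappa$. The forward differences approximate $\nabla f(y)$ with error at most $\kappa\sigma\sqrt d/2=\zeta$. Lemma 2 allows this error. Hence Theorem 1 remains true when each gradient query is replaced by one gradient-free generation of $d+1$ points.

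**Corollary 1.** *Let $d\ge\kappa^2$. Let $N^*$ be the least budget with which some algorithm succeeds, either with gradients and $P\ge1$, or gradient-free with $P\ge d+1$. There are universal constants $c,C>0$ such that*
$$\frac{c\,\Psi}{\ln^{4/3}(\kappa TP)}\le N^*\le C\,\Psi\ln^4\frac{\kappa T}\varepsilon,\qquad\Psi=1+\sqrt{\frac\kappa m}+(\alpha^2\kappa)^{1/3}.$$

*Proof.* Budget zero cannot succeed both when all optima equal $e_1$ and when all equal $-e_1$, so $N^*\ge1$. Theorems 2 and 3 also apply to algorithms that ignore gradients. Together with Theorem 1 and the forward differences above, they give both bounds. □

TABLE II lists the main cases. A group that is known in advance is handled by running Algorithm 2 on that group alone.

TABLE II: Optimal budget per task for $d\ge\kappa^2$, up to logarithmic factors

| Setting | Budget | Speedup |
|---|---|---|
| Single task | $\sqrt\kappa$ | $1$ |
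| Known group of size $m$ | $1+\sqrt{\kappa/m}$ | $\min\{\sqrt m,\sqrt\kappa\}$ |
| Hidden group of size $m\le0.99T$ | $\kappa^{1/3}+\sqrt{\kappa/m}$ | $\min\{\sqrt m,\kappa^{1/6}\}$ |

**Remark 1.** *Theorem 2 covers MTGD with any rule that computes the transfer coefficients from the observations. It also covers evolution strategies whose samples stay within $1/\kappa$ of the current mean. For these methods, no better similarity measure can remove the $\kappa^{1/3}$ term.*

**Remark 2.** *The budget is a cap on each task, as in the experiments of [3]. It is not a bound on parallel time, since Algorithm 2 visits the tasks in sequence. In the gradient-free case, Corollary 1 counts generations. We do not prove that $d+1$ evaluations per generation are necessary, and we do not determine the generation complexity of widely dispersed populations.*

## VI. Conclusion

For smooth strongly convex tasks in high dimension, with related optima that nearly coincide, we determined the per-task budget of multitasking under unknown relatedness up to logarithmic factors. Not knowing the related tasks adds the term $(\alpha^2\kappa)^{1/3}$. Hidden groups of up to about $\kappa^{1/3}$ tasks can be exploited as well as known ones. When a fixed fraction of the tasks may be unrelated, larger groups bring no further polynomial gain. Algorithm 2 may store $2^T$ balls, and it remains open whether its budget can be attained with polynomial computation. The sharp dependence on larger distances between related optima is also open.
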